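# CONDITIONAL AVERAGE-CASE HARDNESS OF GAUSSIAN LINEAR BILEVEL PROBLEMS WITH A LARGE SECOND LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear bilevel programs with independent standard normal coefficients and unit right-hand side are considered. The follower has $n$ variables and between $n^{1+\delta}$ and $n^{1/\delta}$ constraints. The leader has $n_1$ variables, where $\ln^2 n\le n_1\le n^{1-\delta}$. With high probability the optimal value is $O(\sqrt{n_1})$, while the linear relaxation has value of order $\sqrt{n/\ln n}$. Assuming subexponential hardness of learning with errors with binary secrets, it is proved that, for any fixed $\varepsilon>0$, no polynomial-time algorithm certifies the upper bound $n^{1/2-\varepsilon}$ on an inverse-polynomial fraction of the instances. In particular, no global algorithm that is always correct runs in polynomial time on such a fraction. A generator of test problems is also given. With high probability it knows an asymptotically optimal solution, and under the same assumption its instances cannot be told from Gaussian ones in polynomial time.

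**Keywords:** Bilevel linear programming, global optimization, average-case complexity, test problems, learning with errors.

## 1. INTRODUCTION

This article deals with random instances of the linear bilevel program

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^Tx+c_2^Ty\\
& \text{s.t.} & y \text{ solves}\\
& & \quad\begin{array}{ll}\max_y & b^Ty\\ \text{s.t.} & A_1x+A_2y\le \mathbf 1\end{array}
\end{array}
$$

where $c_1,x\in\mathcal R^{n_1}$, $c_2,b,y\in\mathcal R^{n}$, $A_1\in\mathcal R^{m\times n_1}$ and $A_2\in\mathcal R^{m\times n}$. The variables are free, and splitting them gives the usual sign-constrained form. An instance is *Gaussian* if all entries of $A_1,A_2,b,c_1,c_2$ are independent standard normal variables. This is the two-level analogue of the rotation-invariant model in which the simplex method is polynomial on average [2].

Linear bilevel programming is strongly NP-hard [10], and it stays NP-hard with one leader variable [15]. These worst-case results say nothing about the random problems on which algorithms are tested. For instance, Campêlo and Scheimberg [6] combine equilibrium points of an exact penalty with cuts and outer approximation. Their test problems are adapted from the generator of [5], which hides a separable problem behind a change of variables and carries no guarantee of hardness. They find that the effort grows quickly with the number of follower variables. They trace their unsolved instances to the outer approximation step and suggest looking for a replacement.

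Two questions arise. Can any global method be efficient on typical problems with a large second level? Can one generate problems that look typical, are hard, and have a known solution? We study both for a fixed $\delta\in(0,1/2]$ and dimensions

$$
\ln^2 n\le n_1\le n^{1-\delta},\qquad n^{1+\delta}\le m\le n^{1/\delta}. \tag{1.1}
$$

The hardness statements rest on hypothesis (H) of subsection 3.1. It says that learning with errors (LWE) with a binary secret of dimension $\ell$ cannot be solved in time $\exp(O(\sqrt{\ell\ln\ell}))$.

The answer to the first question is negative. Dropping the follower's optimality leaves a linear program with value $n^{1/2-o(1)}$, whereas the optimum is $O(\sqrt{n_1})$, which may be as small as $O(\ln n)$. Under (H), no polynomial-time method whose bounds are always valid improves this relaxation by a factor $n^\varepsilon$ on an inverse-polynomial fraction of Gaussian instances (theorem 12). The answer to the second question is positive, under (H), for solutions with relative error $o(1)$ (theorem 14).

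The proof hides a good solution in an instance that looks Gaussian. This way of proving hardness of certification is known, see e.g. [1]. The hidden structure is a periodic modulation of the rows in a secret direction. Such distributions come from Bruna, Regev, Song and Tang [4], and our sampler adapts the passage from LWE to Gaussian samples in [9]. The closest hardness results that we know concern agnostic learning of halfspaces [7, 17], and number partitioning and symmetric binary perceptrons [18]. We know of no such result for bilevel programs.

The new point is that the modulation survives linear optimization. The follower's variables smooth it out, but a frequency $\omega$ is damped only by a factor $\exp(-O(\omega^2/\ln(m/n)))$. This leaves a range of frequencies that are too high to be detected and yet low enough to change the follower's response.

Section 2 estimates the optimal values of Gaussian and modulated instances, without any hardness assumption. Section 3 gives the sampling algorithm, the lower bound and the generator.

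## 2. THEORETICAL PRELIMINARIES

### 2.1 AUXILIARY RESULTS

In this subsection we fix the notation, recall two probabilistic tools, and derive a test for the solvability of a random linear system.

Throughout, (1.1) holds and $n$ is large. Implicit constants may depend on $\delta$ and $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-k(n)}$, where $k(n)\to\infty$. Norms are Euclidean and $r_+=\max\{r,0\}$ componentwise.

Let $d=n_1+n$, $z=(x,y)$, $c=(c_1,c_2)$, $A=[A_1\ A_2]$ and

$$
Z=\{z\in\mathcal R^d: Az\le\mathbf 1\},\qquad h(\nu)=\max\{\nu^Tz: z\in Z\}.
$$

We write $V$ for the optimal value of (LBP). The value of its linear relaxation is $h(c)$.

Put $e_b=(0,b)/\|b\|$ and $L=(\mathcal R^{n_1}\times\{0\})+\mathcal Re_b$. Decompose $c=c_L+\beta e_c$, where $c_L\in L$, $\beta\ge0$ and $e_c$ is a unit vector orthogonal to $L$. For standard normal $b$ and $c$, w.o.p.

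$$
\|c_L\|=O(\sqrt{n_1}),\qquad \beta=(1+o(1))\sqrt n. \tag{1.2}
$$

**Lemma 1** *A point is feasible to (LBP) if, and only if, it maximizes $\nu^Tz$ over $Z$ for some unit vector $\nu\in L$ with $\nu^Te_b>0$.*

**Proof:** Such a maximizer solves the inner problem, as we see by fixing $x$. Conversely, let $z$ be feasible and let $u\ge0$ be an optimal dual solution of the inner problem. By complementarity, $z$ maximizes over $Z$ the objective $A^Tu=(A_1^Tu,b)\in L$. ■

We use two known facts.

**(F1)** [19, theorem 5.1.4 and corollary 4.2.13]. Let $F$ be $C$-Lipschitz on the unit sphere of $\mathcal R^k$ and let $v$ be uniform on that sphere. Then $\Pr(|F(v)-\mathbb EF(v)|>Cs)\le2\exp(-\Omega(ks^2))$. For $0<s<1$, the sphere has an $s$-net with at most $(3/s)^k$ points.

**(F2)** (Gordon [8], in the form of [16, theorem 3]). Let $Y,U$ be compact sets and $r$ a fixed vector. Let the matrix $G$ and the vectors $\xi,\eta$ have independent standard normal entries. Put

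$$
\Phi=\min_{y\in Y}\max_{u\in U}u^T(Gy-r),\qquad
\Phi'=\min_{y\in Y}\max_{u\in U}\big(\|y\|\xi^Tu+\|u\|\eta^Ty-u^Tr\big).
$$

Then $\Pr(\Phi<\theta)\le2\Pr(\Phi'\le\theta)$ for all $\theta$. If $Y$ and $U$ are convex, also $\Pr(\Phi>\theta)\le2\Pr(\Phi'\ge\theta)$.

Let $W$ be a standard normal variable, with density $p$, and put $\psi(u)=\mathbb E(W-u)_+^2$. Define $\alpha,\lambda,\sigma,t_0,R$ by

$$
\alpha=\frac m{d-2},\quad \Pr(W>\lambda)=\frac1\alpha,\quad \sigma^2=\alpha\psi(\lambda),\quad t_0=\frac{\sqrt{1-\sigma^2}}\lambda,\quad R=\frac2\lambda .
$$

Thus $\lambda^2=(2+o(1))\ln\alpha=\Theta(\ln n)$. Given $W>\lambda$, the variable $\lambda(W-\lambda)$ has density proportional to $e^{-v-v^2/(2\lambda^2)}$ on $v>0$. It is stochastically dominated by a standard exponential variable and converges to it. Hence

$$
\lambda^{-2}\le\sigma^2\le2\lambda^{-2},\qquad R\le3t_0 . \tag{1.3}
$$

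In the same way, $-\psi'(u)/\psi(u)=(1+o(1))u$ as $u\to\infty$.

For a random variable $g$ independent of $W$, let

$$
k_g(t,s)=\big(\alpha\,\mathbb E(tg+sW-1)_+^2\big)^{1/2}-s,\qquad K_g(t)=\min_{0\le s\le1}k_g(t,s).
$$

Both functions are convex. We omit the index when $g$ is standard normal. The next lemma uses (F2) as in the analysis of the spherical perceptron [14].

**Lemma 2** *Let $g$ have density at most $3p$, and let $\mathbf g\in\mathcal R^m$ consist of independent copies of $g$. Let $G$ be an independent standard normal $m\times(d-2)$ matrix and $t\in[0,1]$. The system*

$$
t\mathbf g+Gy\le\mathbf 1,\qquad\|y\|\le1
$$

*is w.o.p. solvable if $K_g(t)\le-n^{-1/3}$, and w.o.p. unsolvable if $K_g(t)\ge n^{-1/3}$.*

**Proof:** Condition on $\mathbf g$ and apply (F2) with $r=\mathbf 1-t\mathbf g$, $Y$ the unit ball and $U=\{u\ge0:\|u\|\le1\}$. The system is solvable exactly when $\Phi=0$. In $\Phi'$, a best $y$ of norm $s$ is $-s\eta/\|\eta\|$, whatever $u$ is. Hence $\Phi'=(\min_{0\le s\le1}\Gamma(s))_+$, where

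$$
\Gamma(s)=\|(t\mathbf g+s\xi-\mathbf 1)_+\|-s\|\eta\|.
$$

Letting $\theta\downarrow0$ gives $\Pr(\Phi=0)\le2\Pr(\Phi'=0)$ and $\Pr(\Phi>0)\le2\Pr(\Phi'>0)$. So it suffices to show that w.o.p.

$$
\Gamma(s)=\sqrt{d-2}\;k_g(t,s)+O(\ln^2n)\quad\forall s\in[0,1]. \tag{1.4}
$$

W.o.p. all entries of $\mathbf g$ and $\xi$ are at most $\ln n$ in absolute value, and $\|\eta\|=\sqrt{d-2}+O(\ln n)$. Fix $s$, and truncate $X_i=(tg_i+s\xi_i-1)_+^2$ at $4\ln^2n$. This changes no term w.o.p., and it changes $N=\mathbb E\sum_iX_i$ by $o(1)$. By Bernstein's inequality, w.o.p.

$$
\Big|\sum_iX_i-N\Big|=O(\sqrt N\ln^2n+\ln^4n).
$$

Thus $(\sum_iX_i)^{1/2}=\sqrt N+O(\ln^2n)$, which is (1.4) at $s$. Both $\Gamma$ and $\sqrt{d-2}\,k_g(t,\cdot)$ are $O(\sqrt m\ln n)$-Lipschitz. A union bound over a grid of step $1/m$ completes the proof. ■

**Lemma 3** *We have $K(t_0/2)\le-1/(4\lambda)$, and $K((1+\theta)t_0)\ge\theta/(2\lambda)$ for $0<\theta\le1$.*

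**Proof:** Integration by parts gives $2\psi(u)-u\psi'(u)=2\,\mathbb E[W(W-u)_+]=2\Pr(W>u)$. So $(1-\alpha\psi(u))/u^2$ has derivative $2(\alpha\Pr(W>u)-1)/u^3$. Its maximum over $u>0$ is $t_0^2$, attained at $\lambda$.

With $u=(t_0^2+s^2)^{-1/2}$ we obtain

$$
\alpha\,\mathbb E(t_0g+sW-1)_+^2=\alpha\psi(u)/u^2\ge u^{-2}-t_0^2=s^2,
$$

with equality at $s=\sigma/\lambda$. Hence $K(t_0)=0$. Also $K(0)\le k(0,1/\lambda)=(\sigma-1)/\lambda\le-1/(2\lambda)$. Both claims follow by convexity. ■

**Lemma 4** *Let the rows of $A$ be independent, each with density at least one third of the standard normal density. Then w.o.p. $\|z\|\le R$ for all $z\in Z$.*

**Proof:** Each row is a mixture in which the standard normal law has weight $1/3$. So w.o.p. at least $m'=\lceil m/4\rceil$ rows are drawn from that law. Apply (F2) to $m'$ of them, with $r=\mathbf 1$, $U$ as above and $Y$ the sphere of radius $R$ in $\mathcal R^d$. Some point of $Y$ satisfies these constraints with probability at most $2\Pr(\|(R\xi-\mathbf 1)_+\|\le R\|\eta\|)$.

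Every entry $\xi_i>\lambda/2+1$ contributes at least $R^2$ to $\|(R\xi-\mathbf 1)_+\|^2$. The expected number of such entries is $m'\alpha^{-1/4+o(1)}=d\alpha^{3/4+o(1)}$. W.o.p. there are more than $2d$ of them, while $\|\eta\|^2\le2d$. So $Z$ misses $Y$. As $Z$ is convex and contains the origin, the claim follows. ■

### 2.2 GAUSSIAN INSTANCES

Here we show that the linear relaxation of a Gaussian instance is far from tight. The reason, familiar from Dvoretzky's theorem, is that the projection of $Z$ on $L+\mathcal Re_c$ is nearly a ball. The follower's response then has almost no component along $e_c$.

**Proposition 5** *For a Gaussian instance, w.o.p. $h(c)=\Theta(\sqrt{n/\ln n})$ and $V\le C_0\sqrt{n_1}$, where $C_0$ depends only on $\delta$. Moreover, w.o.p. this bound on $V$ can be certified by solving $n^{O(n_1)}$ linear programs.*

**Proof:** Fix $b$ and $c$. Apply lemmas 2 and 3 with $\mathbf g=Ac/\|c\|$ and with $G$ the restriction of $A$ to a $(d-2)$-dimensional subspace orthogonal to $c$. This gives $h(c)\ge t_0\|c\|/2$. Lemma 4 gives $h(c)\le R\|c\|$. The first claim follows from (1.2).

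Let $\tau=1/n$, and let $\mathcal N$ be a $\tau^2$-net of the unit sphere of $L$ with $n^{O(n_1)}$ points. For $\nu\in\mathcal N$, let $z_\nu$ maximize $\nu_+^Tz$ over $Z$, where $\nu_+=\sqrt{1-\tau^2}\,\nu+\tau e_c$. By solving $2d$ linear programs we also obtain $R'=\sqrt d\max_{z\in Z}\|z\|_\infty$, which bounds the norm on $Z$.

Let $z$ be feasible to (LBP), and take $\nu\in\mathcal N$ within $\tau^2$ of the vector given by lemma 1. Then $\nu^T(z_\nu-z)\le2R'\tau^2$. Together with $\nu_+^T(z-z_\nu)\le0$, this yields $e_c^T(z-z_\nu)\le2R'\tau$. So every instance with bounded $Z$ satisfies

$$
V\le h(c_L)+\beta\Big(\max_{\nu\in\mathcal N}e_c^Tz_\nu+2R'\tau\Big). \tag{1.5}
$$

It remains to estimate the right-hand side. Almost surely $z_\nu$ is unique. The law of $Z$ and the event in lemma 4 are invariant under the orthogonal maps that fix $\nu_+$. On that event, the component of $z_\nu$ orthogonal to $\nu_+$ therefore has a uniform direction and norm at most $R$. Since $e_c^T\nu_+=\tau$, (F1) shows that $e_c^Tz_\nu>R(s+\tau)$ has conditional probability at most $2\exp(-\Omega(ds^2))$.

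Take for $s$ a large multiple of $\sqrt{n_1\ln n/n}$ and sum over $\mathcal N$. As $R'\le\sqrt d\,R$ and $R=O(1/\sqrt{\ln n})$, the right-hand side of (1.5) is w.o.p. at most

$$
R\|c_L\|+O\big(\beta\sqrt{n_1/n}\big). \tag{1.6}
$$

By (1.2), this is $O(\sqrt{n_1})$. ■

### 2.3 MODULATED INSTANCES

In this part we modulate the rows of $A$ along one direction. We show that this raises a small bump on $Z$, and that the leader can exploit it.

Fix $0<\varepsilon\le\delta/20$. Let $\ell=\ell(n)$ be the largest integer with $\ell\ln\ell\le(\varepsilon\delta/32)\ln^2n$, and put

$$
\omega=\sqrt{8\ell\ln\ell},\qquad\kappa=\frac{e^{-3\omega^2/\lambda^2}}{400\lambda^2},\qquad\varphi_0=\frac\kappa{60},\qquad\Delta=n^{-\delta/5}.
$$

Then $\ell\le n_1$ and $\omega\to\infty$. Since $\lambda^2\ge(2\delta-o(1))\ln n$, we have $\omega^2/\lambda^2\le(\varepsilon/8+o(1))\ln n$. Therefore

$$
n^{-2\varepsilon/5}\le\varphi_0=o(1),\qquad\Delta\le\varphi_0^{10}. \tag{1.7}
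$$

**Lemma 6** *There is a phase $\vartheta\in\{0,\pi/2,\pi,3\pi/2\}$, depending only on $\alpha$ and $\omega$, with the following property. If $\mu\in[1/8,1/2]$ and $g$ has density proportional to $p(v)(1+\mu\cos(\omega v+\vartheta))$, then $K_g((1+\kappa)t_0)\le-\kappa$.*

**Proof:** Let $t=(1+\kappa)t_0$, $s=(1+\kappa)\sigma/\lambda$ and $u=\lambda/(1+\kappa)$. Then $t^2+s^2=u^{-2}$ and $s=\sigma/u$.

First let $g_0$ be standard normal and independent of $W$. The variable $W_1=u(tg_0+sW)$ is standard normal, and $g_0=\sqrt{1-\sigma^2}\,W_1+\sigma W_2$ with $W_2$ standard normal and independent of $W_1$. Put $\omega'=\omega\sqrt{1-\sigma^2}$ and $J(\zeta)=\int_0^\infty v^2e^{-\zeta v-v^2/2}\,dv$. Then

$$
\chi:=\frac{\mathbb E[e^{i\omega g_0}(W_1-u)_+^2]}{\psi(u)}
=e^{-\omega^2\sigma^2/2}\,e^{i\omega'u}\,\frac{J(u-i\omega')}{J(u)}.
$$

To estimate $J$, let $\operatorname{Re}\zeta\ge9$ and $\operatorname{Im}\zeta\le0$. Rotate the path of integration to the ray $\arg v=\pi/4$. This is allowed because the integrand decays exponentially in the sector swept. On the ray, $\operatorname{Re}(\zeta v)\ge|\zeta||v|/\sqrt2$ and $|e^{-v^2/2}-1|\le|v|^2/2$. Hence

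$$
|J(\zeta)-2\zeta^{-3}|\le12(\sqrt2/|\zeta|)^5\le|\zeta|^{-3}.
$$

So $1\le|\zeta|^3|J(\zeta)|\le3$. By (1.3),

$$
|\chi|\ge\tfrac13e^{-\omega^2/\lambda^2}(1+\omega^2/u^2)^{-3/2}\ge\tfrac13e^{-3\omega^2/\lambda^2}=\tfrac{400}3\lambda^2\kappa .
$$

Choose $\vartheta$ with $\operatorname{Re}(e^{i\vartheta}\chi)\le-|\chi|/2$, and write $\rho=\lambda^2\kappa\le1/400$. For the modulated variable $g$,

$$
\frac{\alpha\,\mathbb E(tg+sW-1)_+^2}{s^2}
=\frac{\psi(u)}{\psi(\lambda)}\cdot\frac{1+\mu\operatorname{Re}(e^{i\vartheta}\chi)}{1+\mu e^{-\omega^2/2}\cos\vartheta}.
$$

The first factor is at most $e^{2\lambda(\lambda-u)}\le1+3\rho$. The second has numerator at most $1-8\rho$. Its denominator is $1+o(\rho)$, because $\omega$ and $\lambda$ tend to infinity. So the product is at most $1-4\rho$. As $s\ge\lambda^{-2}$, we conclude that $k_g(t,s)\le-2\rho s\le-\kappa$. ■

**Definition 7** *Let $w\in\mathcal R^{n_1}$ be a unit vector and $\mu\in[1/8,1/2]$. A* **modulated instance** *is drawn as follows. The vectors $b,c$ are standard normal. Independently, $\varphi\in[\varphi_0,2\varphi_0]$ is drawn so that $\cos\varphi$ is uniform on $[\cos2\varphi_0,\cos\varphi_0]$. Put*

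$$
a=\cos\varphi\,(w,0)+\sin\varphi\;e_c .
$$

*Given these data, the rows of $A$ are independent, with density proportional to $e^{-\|g\|^2/2}\big(1+\mu\cos(\omega a^Tg+\vartheta)\big)$.*

The row density lies between $1/3$ and $3$ times the standard normal density. It is invariant under the orthogonal maps that fix $a$. Accordingly, let $f(t)$ be the mean of $h(\nu)$ over the unit vectors $\nu\in\mathcal R^d$ with $a^T\nu=t$, and let

$$
D(t)=\frac{f(t+\Delta)-f(t)}\Delta .
$$

On the event of lemma 4, $h$ is $R$-Lipschitz. By averaging, so are $\nu\mapsto f(a^T\nu)$ on the sphere and $\theta\mapsto f(\cos\theta)$. Hence $f$ is $O(R/\varphi_0)$-Lipschitz for $|t|\le\cos(\varphi_0/2)$. The next lemma says that the slope of $f$ governs the leader's gain.

**Lemma 8** *For a modulated instance, w.o.p. the following hold.*

*(1) $|h(\nu)-f(a^T\nu)|\le R\Delta^2$ for every unit vector $\nu\in L+\mathcal Re_c$.*

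*(2) If $\nu\in L$ is a unit vector, $t=a^T\nu$ and $z$ maximizes $\nu^Tz$ over $Z$, then*

$$
\sin\varphi\;D(t-\Delta)-O(R\varphi_0^8)\le e_c^Tz\le\sin\varphi\;D(t)+O(R\varphi_0^8).
$$

**Proof:** **(1)** Condition on $b,c,\varphi$ and on the event of lemma 4. Applying to $Z$ a uniformly random orthogonal map that fixes $a$ changes neither its law nor $f$. So, by (F1), a fixed $\nu$ has $|h(\nu)-f(a^T\nu)|>R\Delta^2/2$ with probability at most $2\exp(-\Omega(n^{1-4\delta/5}))$. The unit sphere of $L+\mathcal Re_c$ has a $\Delta^2/4$-net with $\exp(O(n^{1-\delta}\ln n))$ points. A union bound and the Lipschitz property give the claim.

**(2)** Note that $|t|\le\cos\varphi$. Let $\tau=\Delta/\sin\varphi$ and $\nu_\pm=\sqrt{1-\tau^2}\,\nu\pm\tau e_c$. Then $a^T\nu_\pm=t\pm\Delta+O(\tau^2)$ and

$$
h(\nu_\pm)\ge\nu_\pm^Tz\ge h(\nu)-R\tau^2\pm\tau e_c^Tz .
$$

By (1), it follows that $\pm\tau e_c^Tz\le f(t\pm\Delta)-f(t)+O(R\tau^2/\varphi_0)$. Divide by $\tau$ and use $\tau/\varphi_0=O(\varphi_0^8)$. ■

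Whoever knows $w$ and $\varphi$ can search along an arc. For each multiple $t$ of $\Delta^2$ with $|t|<\cos\varphi$, maximize over $Z$ the objective

$$
\nu(t)=\frac t{\cos\varphi}\,(w,0)+\sqrt{1-\frac{t^2}{\cos^2\varphi}}\;e_b . \tag{1.8}
$$

Here $a^T\nu(t)=t$. By lemma 1, the maximizers are feasible to (LBP). Let $\hat z$ be the best of them for the leader.

**Theorem 9** *For a modulated instance, w.o.p. $V\ge c^T\hat z\ge2n^{1/2-\varepsilon}$. Moreover, $c^T\hat z\ge(1-o(1))V$ with probability $1-o(1)$.*

**Proof:** We work on the events of (1.2) and lemmas 4 and 8. The vectors $a$ and $e_b$ are orthonormal. Let $\Pi$ be their span and $G$ the restriction of $A$ to $\Pi^\perp$. Then $Aa$, $Ae_b$ and $G$ are independent. The entries of $Aa$ have the density of lemma 6, and the other two are standard normal.

By (1.7), $\kappa/(4\lambda)\ge n^{-1/3}$. So lemmas 2 and 6 give, w.o.p.,

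$$
f(1)=h(a)\ge(1+\kappa)t_0 . \tag{1.9}
$$

Since $R\le1$, lemmas 2 and 3 show that w.o.p.

$$
(1+\kappa/2)\,t_0\,e_b\ \text{ is not in the projection of } Z \text{ on }\Pi. \tag{1.10}
$$

Define the nondecreasing function $S(u)=\max\{D(t):|t|\le u\}$ for $0\le u\le\cos\varphi_0$. We claim that

$$
S(\cos3\varphi_0)>R\varphi_0 . \tag{1.11}
$$

Suppose otherwise, and consider the points $u_j=\cos3\varphi_0-j\Delta$, $j\ge0$, that are at least $-\cos3\varphi_0$. Summing the differences between them gives

$$
f(u_j)\ge f(u_0)-2R\varphi_0\ge f(1)-5R\varphi_0 .
$$

Every angle in $[0,\pi]$ is within $4\varphi_0$ of some $\arccos u_j$. So $f\ge f(1)-9R\varphi_0$ everywhere. By lemma 8(1), (1.3) and (1.9), every unit vector $\nu\in\Pi$ satisfies

$$
h(\nu)\ge(1+\kappa)t_0-10R\varphi_0\ge(1+\kappa/2)t_0 .
$$

Thus the projection of $Z$ on $\Pi$ contains the disc of radius $(1+\kappa/2)t_0$ about the origin. This contradicts (1.10) and proves (1.11).

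By (1.2) and (1.7), $c^Tz=\beta(e_c^Tz+O(R\varphi_0^8))$ for all $z\in Z$. Let $t$ attain $S(\cos\varphi-2\Delta)$, and take a point $t'$ of the grid in (1.8) within $\Delta^2$ of $t+\Delta$. Then $D(t'-\Delta)=D(t)+O(R\Delta/\varphi_0)$. Lemma 8(2), applied to $\nu(t')$, yields

$$
c^T\hat z\ge\beta\big(\sin\varphi\;S(\cos\varphi-2\Delta)-O(R\varphi_0^8)\big)\ge\beta R\varphi_0^2/2 . \tag{1.12}
$$

The second inequality uses (1.11) and $\cos\varphi-2\Delta\ge\cos3\varphi_0$. By (1.7), the last quantity is at least $n^{1/2-4\varepsilon/5-o(1)}$. This proves the first assertion.

On the other hand, lemmas 1 and 8(2) give

$$
V\le\beta\big(\sin\varphi\;S(\cos\varphi)+O(R\varphi_0^8)\big). \tag{1.13}
$$

The function $f$ and the event of lemma 4 are determined by the rows written in an orthonormal basis that starts with $a$. Hence they are independent of $\varphi$. Given them, $S$ is monotone and $|S|=O(R/\varphi_0)$, while $\cos\varphi$ is uniform on an interval of length at least $\varphi_0^2$. So the mean of $S(\cos\varphi)-S(\cos\varphi-2\Delta)$ is $O(R\Delta/\varphi_0^3)=O(R\varphi_0^7)$.

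By Markov's inequality, this difference is at most $R\varphi_0^2$ with probability $1-o(1)$. Then (1.12)-(1.13) give $V-c^T\hat z=O(\beta R\varphi_0^3)=O(\varphi_0)\,c^T\hat z$. ■

## 3. ALGORITHMS

### 3.1 SAMPLING ALGORITHM

In this subsection we build modulated instances from LWE samples, without knowing the direction $w$.

Let $Q=Q(\ell)$ be an integer with $4\ell\le Q\le\ell^{O(1)}$. Let $e$ be a symmetric, efficiently samplable random element of $\mathbb Z_Q$ with $\mathbb E\cos(2\pi e/Q)\ge1/2$. An example is $Q=\ell^2$, with $e$ a rounded normal variable of deviation $Q/10$.

An *LWE source* draws a secret $\mathbf s\in\{-1,1\}^\ell$ uniformly. It then supplies independent pairs $(v,k)$, where $v\in\mathbb Z_Q^\ell$ is uniform and $k=v^T\mathbf s+e \bmod Q$. A *uniform source* supplies uniform pairs.

**(H)** *For some such choice of $Q$ and $e$, no randomized algorithm running in time $\exp(O(\sqrt{\ell\ln\ell}))$ distinguishes the two sources with advantage $1/3$ for all large $\ell$.*

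This is a weak form of the usual subexponential LWE assumption. Its support comes from the reductions from worst-case lattice problems to LWE [13] and from LWE to its binary-secret version [3, 12]. The best attacks that we know take time $\exp(\ell^{1-o(1)})$ [11]. None of these results is needed in our proofs.

From now on $Q$ and $e$ are fixed, as in (H) whenever it is assumed. We suppose that $n_1$, $m$, $\ell$ and $Q$ are computable in time polynomial in $n$. The phase $\vartheta$ is found by numerical integration, since $|\chi|\ge1/n$ in lemma 6.

**Algorithm 1 (Sampling Algorithm)**

0. Draw $b,c,\varphi$ as in definition 7 and set $r=\omega\cos\varphi/(2\pi\sqrt\ell)$. Let $P$ be the density of $r\xi \bmod 1$ on the torus $(\mathcal R/\mathbb Z)^\ell$, where $\xi$ is standard normal.
1. Take a new pair $(v,k)$ from the source. Draw $u\in\mathcal R^\ell$ with independent entries of density $2\sin^2(\pi t/2)/(\pi t)^2$, and set $\theta=(v+u)/Q \bmod 1$. With probability $1-P(\theta)/2$, repeat this step.
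2. Draw a standard normal $g\in\mathcal R^d$ conditioned on $r(g_1,\dots,g_\ell)=\theta \bmod 1$.
3. Append $g$ as a row of $A$ with probability
$$\tfrac13\big(2+\cos(2\pi k/Q+\omega\sin\varphi\;e_c^Tg+\vartheta)\big).$$
If $A$ has $m$ rows, stop and return $(A,b,c)$. Otherwise go to step 1.

**Proposition 10** *Algorithm 1 uses $O(m)$ pairs w.o.p. From a uniform source it returns a Gaussian instance. From an LWE source with secret $\mathbf s$ it returns a modulated instance with $w=(\mathbf s,0)/\sqrt\ell$.*

**Proof:** Since $2\pi^2r^2\ge2\ln\ell$, the Fourier series of $P$ gives

$$
P(\theta)=\prod_{j=1}^\ell\Big(1+2\sum_{q\ge1}e^{-2\pi^2r^2q^2}\cos2\pi q\theta_j\Big)\le(1+3\ell^{-2})^\ell\le2 .
$$

So step 1 is well defined. The entries of $u$ have the Fejér density, for which $\mathbb Ee^{2\pi iu_jt}=(1-2|t|)_+$. Hence, for $q\in\mathbb Z^\ell$, the mean of $e^{-2\pi iq^T\theta}$ vanishes unless $q=0$. So $\theta$ is uniform before the rejection in step 1 and has density $P$ after it. The vector $g$ of step 2 is therefore standard normal. Each pair yields a row with probability at least $1/6$, which proves the first claim.

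For a uniform source, $k$ is uniform and independent of $g$. Step 3 then accepts every $g$ with probability $2/3$, so the rows are standard normal.

For an LWE source, averaging over $v$ shows that $\mathbb E[e^{2\pi ik/Q}e^{-2\pi iq^T\theta}]$ vanishes unless $q\equiv\mathbf s \pmod Q$. Averaging over $u$ leaves only $q=\mathbf s$, where the value is

$$
\mu'=(1-2/Q)^\ell\;\mathbb E\cos(2\pi e/Q)\in[1/4,1].
$$

Thus $\mathbb E[e^{2\pi ik/Q}\mid\theta]=\mu'e^{2\pi i\mathbf s^T\theta}$. Given $\theta$, the rejection in step 1 and the draw in step 2 are independent of $k$. Moreover, $2\pi\mathbf s^T\theta\equiv\omega\cos\varphi\,(w,0)^Tg \pmod{2\pi}$. So step 3 accepts $g$ with conditional probability $(2+\mu'\cos(\omega a^Tg+\vartheta))/3$. This gives definition 7 with $\mu=\mu'/2$. ■

**Remark:** Instances are passed to algorithms with their entries rounded to $m^3$ binary places. Standard sampling methods produce the rounded output of algorithm 1 in polynomial time, up to an exponentially small error in total variation.

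The rounding does not affect our estimates. Consider the matrix whose rows are those of $[A\ \mathbf 1]$ and $(0,b^T,0)$. Each minor is a multilinear polynomial of degree at most $d+1$ with integer coefficients. Take a minor that is not identically zero. In the Gaussian case, induction on the degree shows that its absolute value is below $20^{-m(d+1)}$ with probability at most $(d+1)20^{-m}$. There are at most $4^m$ minors, and the modulated law has density at most $3^m$ with respect to the Gaussian one. So in both cases, w.o.p., rounding changes the sign of no minor. It then preserves the bases that are feasible to (LBP) and changes their values by $o(1)$.

### 3.2 GLOBAL ALGORITHMS

In this subsection we prove the lower bound. A quantity is *noticeable* if it is at least $n^{-C}$ for some constant $C$ and all large $n$. A *planted instance* is the output of algorithm 1 on an LWE source.

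**Proposition 11** *Under (H), no randomized polynomial-time test distinguishes planted instances from Gaussian instances with noticeable advantage.*

**Proof:** Suppose that some test has advantage at least $n^{-C}$, with $C\ge1$. Every large $\ell$ equals $\ell(n)$ for some $n$, and the least such $n$ is $\exp(O(\sqrt{\ell\ln\ell}))$.

Given an unknown source, perform $n^{3C}$ trials. In each trial draw a fresh vector of $\ell$ signs, multiply the coordinates of every $v$ by these signs, and run algorithm 1 followed by the test. The signs leave a uniform source uniform, and they replace the secret of an LWE source by a fresh uniform one. By proposition 10, the trials therefore use independent Gaussian instances in one case and independent planted instances in the other.

Compare the acceptance frequency with the frequency on $n^{3C}$ Gaussian instances drawn directly. By Hoeffding's inequality, checking whether they differ by more than $n^{-C}/2$ identifies the source with probability $1-o(1)$. The total time is $n^{O(1)}$, which contradicts (H). ■

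A *bounding algorithm* is a possibly randomized algorithm that returns, on every instance of (LBP), a value $\bar V\in\mathcal R\cup\{+\infty\}$ with $\bar V\ge V$. Relaxations, cutting plane methods and branch-and-bound methods stopped at any time are all of this kind.

**Theorem 12** *Assume (H) and (1.1), and fix $\varepsilon>0$. On Gaussian instances, for which $V=O(\sqrt{n_1})$ w.o.p., the following hold.*

*(1) No polynomial-time bounding algorithm returns $\bar V\le n^{1/2-\varepsilon}$ with noticeable probability.*

*(2) Consider an algorithm that, whenever it stops, returns a feasible point within $n^{1/2-\varepsilon}$ of the optimal value or a correct verdict of infeasibility or unboundedness. It does not stop in polynomial time with noticeable probability.*

**Proof:** **(1)** Decreasing $\varepsilon$ strengthens the claim, so we may assume $\varepsilon\le\delta/20$. Consider the test that accepts when $\bar V\le n^{1/2-\varepsilon}$. Since $\bar V\ge V$, theorem 9 and proposition 10 show that it rejects a planted instance w.o.p. By proposition 11, it cannot accept Gaussian instances with noticeable probability.

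**(2)** Run the algorithm up to its polynomial time limit. Return the value of its point plus $n^{1/2-\varepsilon}$, or $+\infty$ if it gives no point. This is a bounding algorithm. By proposition 5, w.o.p. any finite output is at most $n^{1/2-\varepsilon'}$, where $0<\varepsilon'<\min\{\varepsilon,\delta/2\}$. Now apply (1) with $\varepsilon'$. ■

Item (2) covers the global algorithm of [6], whichever correct procedure replaces its outer approximation step. The theorem also applies to the penalized problem on which that algorithm is built,

$$
P(M)\qquad\max\ c^Tz-M\,u^T(\mathbf 1-Az)\quad\text{s.t.}\quad z\in Z,\ \ A_2^Tu=b,\ \ u\ge0,
$$

whether or not the penalty is exact.

**Corollary 13** *Assume (H) and (1.1), and let $M=M(n)\ge n^\varepsilon$ for a fixed $\varepsilon>0$. No always correct algorithm finds the optimal value of $P(M)$ in polynomial time with noticeable probability on Gaussian instances.*

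**Proof:** We may assume $\varepsilon\le\delta/20$. The value of $P(M)$ is at least $V$. By theorem 12(1), it suffices to show that it is w.o.p. at most $n^{1/2-\varepsilon}$.

We use the classical device of tilting the follower's objective to $b'=b+c_2/M$. Let $(x,y,u)$ be feasible to $P(M)$, and let $y'$ solve the inner problem at $x$ with objective $b'$. By optimality of $y'$ and weak duality,

$$
c_2^T(y-y')\le M\,b^T(y'-y)\le M\,u^T(\mathbf 1-Az).
$$

So the value of $P(M)$ is at most that of (LBP) with $b'$ in place of $b$. The bound (1.6) holds for any objectives independent of $A$. For $b'$ we have $\|c_L\|=O(\sqrt{n_1}+\sqrt n/M)$ w.o.p. Hence the value is $O(\sqrt{n_1}+R\,n^{1/2-\varepsilon})=o(n^{1/2-\varepsilon})$. ■

**Remark:** The same proofs turn a stronger assumption into a stronger bound. If the sources cannot be distinguished in time $\exp(\ell^\gamma)$, where $1/2<\gamma<1$, then theorem 12 holds for running times $\exp((\ln n)^{\gamma'})$ with any $\gamma'<2\gamma$. When $n_1$ is polylogarithmic, proposition 5 certifies $V=O(\sqrt{n_1})$ in time $\exp((\ln n)^{O(1)})$. In that range the lower bound for certification therefore cannot exceed quasi-polynomial.

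### 3.3 TEST PROBLEMS

A user who chooses the secret can also find a nearly optimal solution. This gives a generator of test problems.

**Algorithm 2 (Generator)**

1. Draw $\mathbf s\in\{-1,1\}^\ell$ uniformly, simulate the LWE source with this secret, and run algorithm 1 on it.
2. With $w=(\mathbf s,0)/\sqrt\ell$, solve the $O(n^{2\delta/5})$ linear programs with objectives (1.8). Let $\hat z$ be the solution that is best for the leader.
3. Publish $(A,b,c)$ and keep $\hat z$.

**Theorem 14** *Assume (1.1) and $0<\varepsilon\le\delta/20$. Algorithm 2 runs in polynomial time w.o.p. With probability $1-o(1)$, the point $\hat z$ is feasible and*

$$
c^T\hat z\ge(1-o(1))V,\qquad c^T\hat z\ge n^{1/2-\varepsilon}.
$$

*Under (H), no polynomial-time algorithm distinguishes the published instance from a Gaussian one with noticeable advantage. Nor does any such algorithm find, with noticeable probability, a feasible point of value above $C_0\sqrt{n_1}+1$.*

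**Proof:** The first assertions follow from proposition 10 and theorem 9. Indistinguishability is proposition 11. Finally, suppose that some algorithm finds such a point. Feasibility to (LBP) is checked by one linear program, so we can test whether the algorithm succeeds. By proposition 5, it fails w.o.p. on Gaussian instances. This test contradicts proposition 11. ■

Let us note the limits of these results. Theorem 12 concerns methods that guarantee their answer. It does not exclude a heuristic that usually finds the optimum of a Gaussian instance without proving it, although theorem 14 excludes this for planted instances. The generator knows an asymptotically optimal solution, not an exact one. Finally, the argument uses both a large ratio $m/n$ and a small ratio $n_1/n$. The case in which $m$, $n$ and $n_1$ are proportional is not settled here.
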